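# The two-sample problem for dependent Poisson processes: estimation-rate lower bounds and exact separation constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the equality of the bounded, integrable intensities of two Poisson processes whose joint law is unknown. Suppose that the level must hold for every joint law, and let $n$ be the exposure. For every symmetric convex class of differences that are step functions on at most $cn/\ln n$ equal cells, we prove that the minimax $\mathbb L^2$ separation rate is the minimax *estimation* rate. This holds even if power is required only under independence. The same conclusion holds for Sobolev and anisotropic Nikol'skii-Besov balls on $\mathbb R^d$ of any smoothness. For these balls we find the rate under every bound on the maximal correlation of the processes, and hence the amount of dependence that the classical testing rate tolerates. For Sobolev balls under unrestricted dependence we compute the exact asymptotic constants. One aggregated kernel test attains them with no price for adaptation.

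## 1. Introduction

Let $N^1$ and $N^{-1}$ be Poisson processes on a measure space $(\mathbb X,\nu)$, with intensities $f$ and $g$ with respect to $n\nu$. We test $(H_0)$ "$f=g$" against $(H_1)$ "$f\neq g$". For independent processes, Fromont, Laurent and Reynaud-Bouret [4] constructed aggregated kernel tests with a non-asymptotic level. Their tests need smoothness of $f-g$ only. With effective smoothness $\bar\delta$, they achieve the rate $n^{-2\bar\delta/(4\bar\delta+1)}$ of Ingster's theory [5, 6], up to an iterated logarithm. Analogous results for independent i.i.d. samples are in [7, 13].

Independence is doubtful when the processes are recorded together, as for two neurons or two species on one site. We ask how far it can be relaxed while each process remains exactly Poisson.

The closest result we know is due to Marteau and Sapatinas [10]. In a one-sample sequence model where only moments of the noise are controlled, they show that separation rates over ellipsoids have the order of estimation rates. Here the law of each sample is fully specified by its intensity, and only the coupling is free. A more restricted dependence, produced by i.i.d. pairs whose matching has been lost, is studied in [15].

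We measure dependence by the maximal correlation, that is, the supremum of the correlations between square integrable functions of $N^1$ and of $N^{-1}$. Let $\mathcal C_\tau(f,g)$ be the set of joint laws with the above Poisson marginals and maximal correlation at most $\tau$. Thus $\mathcal C_0$ contains only the product law, and $\mathcal C_1$ contains all couplings. For a set of functions $\mathcal F\ni0$, let
$$\mathcal S=\{(f,g):\ f,g\ge0,\ f-g\in\mathcal F,\ \|f\|_1\vee\|g\|_1\le R',\ \|f\|_\infty\vee\|g\|_\infty\le R''\}.$$
Define $\rho_n(\tau_0,\tau_1)$ as the infimum of the $\rho>0$ for which some test $\Phi$, with values in $[0,1]$, satisfies both of the following:

- $\mathbb E_P\Phi\le\alpha$ for all $(f,f)\in\mathcal S$ and $P\in\mathcal C_{\tau_0}(f,f)$;
- $\mathbb E_P\Phi\ge1-\beta$ for all $(f,g)\in\mathcal S$ with $\|f-g\|>\rho$ and $P\in\mathcal C_{\tau_1}(f,g)$.

The setting of [4] is $\tau_0=\tau_1=0$. The radius $\rho_n(1,0)$ measures the cost of not assuming independence when it is in fact true.

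We prove that $\rho_n(1,0)$ and $\rho_n(1,1)$ have the order of the estimation rate for all symmetric convex classes of step functions on at most $cn/\ln n$ equal cells. For the multivariate smoothness classes of [4], we prove that
$$\rho_n(\tau,0)\asymp\rho_n(\tau,\tau)\asymp n^{-\frac{2\bar\delta}{4\bar\delta+1}}\vee\Big(\frac{\sqrt\tau}{n}\Big)^{\frac{\bar\delta}{2\bar\delta+1}}$$
uniformly in $\tau\in[0,1]$. For Sobolev balls we also obtain exact constants, in particular for $\rho_n(1,1)$ and for $\rho_n(\tau,0)$ at each fixed $\tau>0$. The main lower bound exchanges the roles of the unknown intensity and of the noise.

Section 2 gives the general lower bounds. Section 3 treats smoothness classes and constructs the adaptive test. The proofs are in Section 4.

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\nu)$ and $|N^i|$ for the number of points of $N^i$. Products and quotients of vectors are taken coordinatewise. Positive constants $c,C$ may change from line to line, and never depend on $n$ or $\tau$. Except in Theorem 1, we assume that $\alpha,\beta\in(0,1/4]$.

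## 2. Lower bounds under unrestricted dependence

### 2.1. From Gaussian couplings to Poisson couplings

Let $b_1,\dots,b_M$ be probability densities on $(\mathbb X,\nu)$. Let $\mu\ge1$ and $\eta\in(0,1/4]$, and set
$$\sigma^2=(1-3\eta)\mu,\qquad I=[-\eta\mu,\eta\mu]^M,\qquad \Delta_z=\frac1n\sum_kz_kb_k,\qquad f_z=\frac\mu n\sum_kb_k+\Delta_z .$$

**Proposition 1.** *For every test $\Phi$ there is $\varphi:\mathbb R^M\times\mathbb R^M\to[0,1]$ with the following property. Let $z,z'\in I$, and let $X\sim\mathcal N(z,\sigma^2\mathrm{Id})$ and $Y\sim\mathcal N(z',\sigma^2\mathrm{Id})$ have any joint law with maximal correlation at most $\tau$. Then some $P\in\mathcal C_\tau(f_z,f_{z'})$ satisfies*
$$|\mathbb E\varphi(X,Y)-\mathbb E_P\Phi|\le CMe^{-c\mu},$$
*where $c,C$ depend only on $\eta$.*

*Comment.* Giving up an arbitrarily small fraction of the variance makes the error exponentially small. This avoids the smoothness restriction of asymptotic equivalence [2]. The proof takes the positive part of an exact signed kernel, a device used for other models by Lou, Bresler and Pananjady [9].

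### 2.2. Undetectable differences

**Theorem 1.** *Let $\alpha,\beta\in(0,1)$, let $\tau_1\in\{0,1\}$ and let $\mathcal A\subset\mathbb R^M$ be a Borel set. Suppose that a test has level $\alpha$ on $\mathcal C_1(f_z,f_z)$ for all $z\in I$. Suppose that it has power at least $1-\beta$ on $\mathcal C_{\tau_1}(f_z,f_{z'})$ for all $z,z'\in I$ with $z-z'\in\mathcal A$. Then every coupling $(\xi,\xi')$ of two vectors with law $\mathcal N\big(0,\frac{1+\tau_1}2\sigma^2\mathrm{Id}\big)$ satisfies*
$$(1-\beta)\,\mathbb P(\xi-\xi'\in\mathcal A)\le\alpha+CMe^{-c\mu},$$
*where $c,C$ depend only on $\eta$.*

*Comment.* The pair $(\xi,\xi')$ need not be jointly Gaussian. In a Gaussian shift model with any prior, the difference between the parameter and a posterior draw has the form $\xi-\xi'$. Estimation errors are therefore undetectable differences, whichever loss is used to measure them.

### 2.3. Convex classes of alternatives

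Let $H(\varepsilon)$ be the logarithm of the largest size of an $\varepsilon/2$-separated subset of $\{\Delta\in\mathcal F:\|\Delta\|\le\varepsilon\}$, and set
$$\varepsilon_n=\inf\{\varepsilon>0:\ H(\varepsilon)\le n\varepsilon^2\}.$$
For symmetric convex $\mathcal F$, this is the order of the minimax error for estimating an element of $\mathcal F$ in white noise of variance $1/n$; see [1, 11]. This fact serves only to interpret the next result.

**Theorem 2.** *Let $\nu$ be a probability measure, and let $\mathbb X$ be partitioned into $M$ cells of equal measure. There are $c,C$, depending only on $\alpha,\beta,R',R''$, such that the following holds when $n\ge2$ and $M\le cn/\ln n$. For every symmetric convex set $\mathcal F$ of functions constant on the cells,*
$$c\,\varepsilon_n\le\rho_n(1,0)\le\rho_n(1,1)\le C\varepsilon_n .$$

*Comment.* The upper bound is achieved by a maximum of linear statistics. We do not know whether the restriction on the number of cells can be removed for uniformly bounded classes.

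## 3. Sobolev and anisotropic Nikol'skii-Besov balls

Let $\nu$ be the Lebesgue measure on $\mathbb R^d$, and let $\hat\Delta(u)=\int\Delta(x)e^{i\langle u,x\rangle}dx$. In this section $\mathcal F$ is one of two balls.

- The Sobolev ball is defined by $(2\pi)^{-d}\int|u|^{2\delta}|\hat\Delta(u)|^2du\le R^2$. For this ball we set $\delta_1=\dots=\delta_d=\delta$.
- The Nikol'skii-Besov ball is defined by $\|\partial_i^{r_i}\Delta(\cdot+ve_i)-\partial_i^{r_i}\Delta\|\le R|v|^{\delta_i-r_i}$ for all $i$ and $v\in\mathbb R$, where $r_i=\lceil\delta_i\rceil-1$.

All smoothness indices are positive, and $1/\bar\delta=\sum_i1/\delta_i$.

### 3.1. Separation rates under a bound on the dependence

**Theorem 3.** *For either ball, for all large $n$ and all $\tau\in[0,1]$,*
$$c\,r_n\le\rho_n(\tau,0)\le\rho_n(\tau,\tau)\le Cr_n,\qquad r_n=n^{-\frac{2\bar\delta}{4\bar\delta+1}}\vee\Big(\frac{\sqrt\tau}n\Big)^{\frac{\bar\delta}{2\bar\delta+1}} .$$

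*Comments.*

1. The rate of the independent case survives if and only if $\tau=O(n^{-2/(4\bar\delta+1)})$. Any fixed $\tau>0$ forces the estimation rate.
2. The square root appears because an equal mixture of correlations $\pm\sqrt\tau$ can have maximal correlation $\tau$.

### 3.2. Exact constants for Sobolev balls

Let $V$ be $(2\pi)^{-d}$ times the volume of the unit ball. For $s>0$ and $q\in(0,1/2]$, set
$$\Psi(s)=(Vs)^{\frac{2\delta}{2\delta+d}}\Big(\frac{2\delta+d}dR^2\Big)^{\frac d{2\delta+d}},\qquad
t_q(\tau)=\begin{cases}\tau+\sqrt{\tau(1-\tau)(1-q)/q}&\text{if }\tau<q,\\ 1&\text{if }\tau\ge q.\end{cases}$$

**Theorem 4.** *Let $\mathcal F$ be a Sobolev ball and let $p=\alpha/(1-\beta)$.*

*(i) Let $\tau=\tau_n\in[n^{-\gamma},1]$, where $0\le\gamma<\min\{4\bar\delta,\,2/(4\bar\delta+1)\}$. Then*
$$\rho_n^2(\tau,0)\sim\Psi\big(2t_p(\tau)R'/n\big).$$
*In particular, $\rho_n^2(1,0)\sim\Psi(2R'/n)$.*

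*(ii) We have $\rho_n^2(1,1)\sim\Psi(4R'/n)$.*

*Comments.*

1. Pinsker's formula [12] for the estimation risk at noise variance $s$ reads $\Psi(s\delta/(\delta+d))$. So $\rho_n^2(1,0)$ strictly exceeds its value at the natural variance $s=2R'/n$.
2. Combine Theorem 1 with the Gaussian prior of Lemma 2 below and with Corollary 2 of [4]. It follows that the Sobolev test of [4] has a worst-case probability of first kind error, over all couplings, that tends to $1$.
3. The tests used for Theorems 3 and 4(i) depend on $\tau$ and on the class, and the second is randomized. We do not determine the constant of $\rho_n(\tau,\tau)$ for $\tau<1$.

### 3.3. An adaptive multiple testing procedure

For $\kappa>0$ and $A\in[1,\infty)^d$, let $D=\prod_iA_i$, and define $K=K_{\kappa,A}$ by
$$\hat K(u)=\frac1S\big(1-|u/A|^{2\kappa}\big)_+,\qquad S=\frac{2\kappa}{2\kappa+d}VD .$$
These are Ermakov's weights [3], normalized so that $K(0)=1$. For finite signed measures let $\langle\lambda,\lambda'\rangle_K=\iint K(x-x')\,d\lambda_xd\lambda'_{x'}$, with seminorm $\|\cdot\|_K$. Define $\|\cdot\|_{K^2}$ in the same way from the positive definite function $K^2$. The statistic of [4] is
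$$\hat T_K=\|N^1-N^{-1}\|_K^2-|N^1|-|N^{-1}| .$$

Index kernels $K_m$ by $m=(\kappa,j)$, where $\kappa$ is a positive rational, $j\in\{1,2,\dots\}^d$ and $A_i=e^{\sqrt{j_i}}$. Fix positive weights $a_\kappa$ with sum $1$, and put
$$\alpha_m=\frac{\alpha a_\kappa}8\prod_{l=1}^d\frac1{2j_l^2},\qquad B_m^i=\|N^i\|_{K_m^2}+\sqrt{\frac{2|N^i|+16/\alpha}{\alpha_m}} .$$
The test $\Phi^*$ rejects $(H_0)$ when, for some $m$,
$$\hat T_{K_m}>|N^1|+|N^{-1}|+2\sqrt{2/\alpha_m}\,\big(B_m^1+B_m^{-1}\big).\tag{3.1}$$

**Theorem 5.** *The test $\Phi^*$ has level $\alpha$ for every $n$, every integrable $f=g$ and every coupling. For every $\epsilon>0$, its power tends to $1$ uniformly over $(f,g)\in\mathcal S$ in each of the following cases:*

*(i) $\mathcal F$ is a Sobolev ball, the processes are independent, and $\|f-g\|^2\ge(1+\epsilon)\Psi(2R'/n)$;*

*(ii) $\mathcal F$ is a Sobolev ball, the coupling is arbitrary, and $\|f-g\|^2\ge(1+\epsilon)\Psi(4R'/n)$;*

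*(iii) $\mathcal F$ is a Nikol'skii-Besov ball, the coupling is arbitrary, and $\|f-g\|\ge Cn^{-\bar\delta/(2\bar\delta+1)}$.*

*Comment.* The test uses none of $\delta,R,R',R''$. The iterated logarithm that usually pays for adaptation [14] is absent, and there is no loss in the Sobolev constants.

## 4. Proofs

### 4.1. Proof of Proposition 1

We first treat one coordinate. Define real numbers $\pi_j(x)$ by
$$\sum_{j\ge0}\pi_j(x)w^j=\exp\big(x(w-1)-\sigma^2(w-1)^2/2\big).\tag{4.1}$$
They sum to $1$. Let $X\sim\mathcal N(\lambda,\sigma^2)$ with $|\lambda-\mu|\le\eta\mu$. The expectation of (4.1) at $x=X$ is $e^{\lambda(w-1)}$, so Cauchy's formula gives $\mathbb E\pi_j(X)=e^{-\lambda}\lambda^j/j!$. We claim that
$$\mathbb E\sum_j\pi_j(X)_-\le Ce^{-c\mu}.\tag{4.2}$$

On the circle $|w|=1+\epsilon$, put $a=\mathrm{Re}\,w-1\le\epsilon$. The real part of the exponent in (4.1) equals $(x-\sigma^2)a-\sigma^2a^2+\sigma^2(\epsilon+\epsilon^2/2)$. Hence
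$$|\pi_j(x)|\le(1+\epsilon)^{-j}\exp\Big((x-\sigma^2)_+\epsilon+\frac{(\sigma^2-x)_+^2}{4\sigma^2}+\sigma^2\big(\epsilon+\tfrac{\epsilon^2}2\big)\Big).\tag{4.3}$$

Suppose that $x\in[(1-2\eta)\mu,2\mu]$. The generating function of the Hermite polynomials gives
$$\pi_j(x)=e^{-x-\sigma^2/2}\frac{\sigma^j}{j!}\,\mathrm{He}_j\Big(\frac{x+\sigma^2}\sigma\Big).$$
The zeros of $\mathrm{He}_j$ are the eigenvalues of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{j-1}$. They are therefore at most $2\sqrt j$. So $\pi_j(x)<0$ requires
$$j>x+\frac{(x-\sigma^2)^2}{4\sigma^2}\ge x+\frac{\eta^2\mu}4.$$
Sum (4.3) over these $j$, using $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$. This gives
$$\sum_j\pi_j(x)_-\le(1+1/\epsilon)\exp(-\epsilon\eta^2\mu/4+2\mu\epsilon^2),$$
which is at most $Ce^{-c\mu}$ for $\epsilon=\eta^2/16$.

For the remaining $x$ we have $|x-\lambda|\ge\eta\mu$. Take $\epsilon=1/\mu$ in (4.3). Since $(\sigma^2-x)_+\le|x-\lambda|$ and $(x-\sigma^2)_+/\mu\le3+(x-\lambda)^2/(8\sigma^2)$, we get
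$$\sum_j|\pi_j(x)|\le C\mu\exp\big(3(x-\lambda)^2/(8\sigma^2)\big).$$
The integral of this bound against $\mathcal N(\lambda,\sigma^2)$ over $\{|x-\lambda|\ge\eta\mu\}$ is at most $C\mu e^{-\eta^2\mu/8}$. This proves (4.2).

The normalized positive part of $\pi(x)$ is a Markov kernel, at $\ell^1$ distance $2\sum_j\pi_j(x)_-$ from $\pi(x)$. Now let $X,Y$ be as in the proposition, and apply this kernel to each $\mu+X_k$. The resulting counts are within $CMe^{-c\mu}$, in total variation, of independent Poisson variables with means $\mu+z_k$. For each $k$, draw that many points from $b_k$. Treat $Y$ in the same way with independent randomization. Let $\varphi(X,Y)$ be the conditional expectation of $\Phi$ applied to the two configurations.

A maximal coupling provides a kernel on $\mathbb N^M$, depending on $z$, that makes the counts exactly independent Poisson and changes them with probability at most $CMe^{-c\mu}$. Insert this correction separately in each sample, and let $P$ be the resulting law. Its marginals are the required ones. Separate, independent randomizations cannot increase the maximal correlation, so $P\in\mathcal C_\tau(f_z,f_{z'})$. ∎

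### 4.2. Proof of Theorem 1

Let $\zeta,\zeta'$ have the law of $\xi$, with $\zeta$, $\zeta'$ and $(\xi,\xi')$ independent. Set
$$(X,Y)=\begin{cases}(\xi+\zeta,\ \xi'+\zeta)&\text{if }\tau_1=1,\\ (\xi+\zeta+\zeta',\ \xi'+\zeta-\zeta')&\text{if }\tau_1=0.\end{cases}$$
Given $\zeta$, both vectors have law $\mathcal N(\zeta,\sigma^2\mathrm{Id})$. Proposition 1 then yields
$$\mathbb E\varphi(X,Y)\le\alpha+\mathbb P(\zeta\notin I)+CMe^{-c\mu}.$$
Given $(\xi,\xi')$, their laws are $\mathcal N(\xi,\sigma^2\mathrm{Id})$ and $\mathcal N(\xi',\sigma^2\mathrm{Id})$, and they are independent when $\tau_1=0$. Hence
$$\mathbb E\varphi(X,Y)\ge(1-\beta)\mathbb P(\xi-\xi'\in\mathcal A)-2\mathbb P(\xi\notin I)-CMe^{-c\mu}.$$
Finally, $\mathbb P(\xi\notin I)\le2Me^{-\eta^2\mu/2}$. ∎

### 4.3. Proof of Theorem 2

By convexity, $H$ is nonincreasing.

*Lower bound.* Let $b_k$ be the uniform density on the $k$th cell. Take $\lambda=(R'\wedge R'')/2$, $\mu=n\lambda/M$ and $\eta=1/6$. Then every $f_z$ with $z\in I$ obeys the norm bounds, and $2|z|^2/\sigma^2=4n\|\Delta_z\|^2/\lambda$. The assumption on $M$ makes the remainder in Theorem 1 at most $0.01$.

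Let $\varepsilon<\varepsilon_n$, and take a separated set $s_1,\dots,s_Q$ as in the definition of $H$. Then $\ln Q>n\varepsilon^2$ and $Q\ge2$. Define $z_j$ by $\Delta_{z_j}=c_0s_j$, where $c_0\le1/2$ and $4c_0^2/\lambda\le1/30$.

Let $J$ be uniform on $\{1,\dots,Q\}$, and let $O=z_J+\xi$ with an independent $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id}/2)$. Draw $J'$ from the law of $J$ given $O$, conditionally independently of $J$, and put $\xi'=O-z_{J'}$. Then $\xi'$ has the law of $\xi$, and
$$\Delta_{\xi-\xi'}=c_0(s_{J'}-s_J)\in\mathcal F .$$
Let $L_j$ be the likelihood ratio of the mean $z_j$ against the mean $0$. Then $\mathbb E_0L_j^4=\exp(12|z_j|^2/\sigma^2)\le Q^{1/5}$, so
$$\mathbb P(J=J')\le\frac1Q\mathbb E_0\max_jL_j\le\frac1Q\Big(\sum_j\mathbb E_0L_j^4\Big)^{1/4}\le Q^{-0.7}<0.62 .$$
If $\rho_n(1,0)<c_0\varepsilon/2$, Theorem 1 gives $0.75\times0.38\le0.26$, which is false.

*Upper bound.* For $\varepsilon>\varepsilon_n$ we have $H(\varepsilon)\le n\varepsilon_n^2$. If $n\varepsilon_n^2<\ln2$, this forces $H(\varepsilon)=0$, so no element of $\mathcal F$ has norm above $\varepsilon_n$.

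Otherwise take $\varepsilon=C\varepsilon_n$. Let $\mathcal U$ be a maximal $\varepsilon/2$-separated subset of $\{u\in\mathcal F:\|u\|=\varepsilon,\ \|u\|_\infty\le R''\}$. Reject when
$$\max_{u\in\mathcal U}\int u\,(dN^1-dN^{-1})>n\varepsilon^2/2 .$$
By Bernstein's inequality, each $\int u\,dN^i$ deviates from its mean by $n\varepsilon^2/8$ or more with probability at most $2e^{-cn\varepsilon^2}$. This uses only the marginal laws. Since $\ln|\mathcal U|\le n\varepsilon_n^2$, a union bound gives level $\alpha$ for large $C$.

If $\|f-g\|>\varepsilon$, some $u\in\mathcal U$ is within $\varepsilon/2$ of $\varepsilon(f-g)/\|f-g\|$. Then $\int u(f-g)\,d\nu\ge7\varepsilon^2/8$, and the same deviation bound gives the power. ∎

### 4.4. Three lemmas

Both balls have the following two properties.

- **(a)** A Schwartz function $\Delta$ with $\max_i\int|u_i|^{2\delta_i}|\hat\Delta|^2\le c$ belongs to $\mathcal F$.
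- **(b)** Every $\Delta\in\mathcal F\cap\mathbb L^2$ satisfies $\int_{|u_i|>a}|\hat\Delta|^2\le Ca^{-2\delta_i}$ for all $a>0$.

They are immediate for the Sobolev ball. For the other ball, apply Plancherel's identity. Then (a) follows from $|e^{iy}-1|\le2|y|^{\delta_i-r_i}$. For (b), note that $|e^{ivu_i}-1|^2$ has average at least $1$ over $v\in[0,2/a]$ when $|u_i|>a$.

Let $\Delta=f-g$, and let $Z^1=N^1-nf\nu$ and $Z^{-1}=N^{-1}-ng\nu$. Then
$$\hat T_K=\mathcal E+\mathcal L+U^1+U^{-1}+2W,$$
where
$$\mathcal E=n^2\|\Delta\|_K^2,\quad \mathcal L=2n\langle\Delta,Z^1-Z^{-1}\rangle_K,\quad U^i=\|Z^i\|_K^2-|N^i|,\quad W=-\langle Z^1,Z^{-1}\rangle_K .$$
By the Cauchy-Schwarz inequality,
$$2|W|\le|N^1|+|N^{-1}|+U^1+U^{-1}.\tag{4.4}$$

**Lemma 1.** *Fix $\kappa$ and let $n,D\to\infty$. Uniformly over $(f,g)\in\mathcal S$ and $P\in\mathcal C_\tau(f,g)$,*
$$\mathbb E\mathcal L^2\le\frac{C\mathcal En}D,\qquad\mathbb E(U^i)^2\le\frac{Cn^2}D,$$
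$$|\mathbb EW|\le\tau nR',\qquad\mathbb EW^2\le(1+o(1))\tau(nR')^2+\frac{Cn^2}D .$$
*Moreover,*
$$\mathcal E\ge\frac{cn^2}D\Big(\|\Delta\|^2-C\sum_iA_i^{-2\delta_i}\Big).\tag{4.5}$$
*For a Sobolev ball, with $\kappa\ge\delta$ and all $A_i$ equal to $a$,*
$$\mathcal E\ge\frac{n^2}S\big(\|\Delta\|^2-R^2a^{-2\delta}\big).\tag{4.6}$$

*Proof.* Since $0\le\hat K\le1/S$, we have $\|K\|^2\le1/S$ and $\|K*\Delta\|^2\le\|\Delta\|_K^2/S$. The variance of $\int K*\Delta\,dZ^i$ is at most $nR''\|K*\Delta\|^2$, which gives the bound on $\mathcal L$.

The variable $U^1$ is the double Wiener-Itô integral of $K$. By the isometry for such integrals [8, Chapter 12],
$$\mathbb EU^1=0,\qquad\mathbb E(U^1)^2=2\|nf\|_{K^2}^2.\tag{4.7}$$
The last quantity is at most $2n^2R'R''/S$. The same holds for $U^{-1}$. Consequently $\mathbb E\|Z^i\|_K^2\le nR'$ and $\mathbb E\|Z^i\|_K^4\le(1+o(1))(nR')^2$.

Let $F,F'$ be functions of $N^1,N^{-1}$ respectively, with values in a separable Hilbert space. Expanding in a basis gives
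$$|\mathbb E\langle F,F'\rangle-\langle\mathbb EF,\mathbb EF'\rangle|\le\tau\big(\mathbb E\|F\|^2\,\mathbb E\|F'\|^2\big)^{1/2}.$$
Applied to the $Z^i$, this bounds $\mathbb EW$. Applied to the $Z^i\otimes Z^i$, it bounds $\mathbb EW^2$, because their means have inner product $n^2\langle f,g\rangle_{K^2}\le n^2R'R''/S$.

Inequality (4.5) follows from (b), since $S\hat K\ge c$ when $|u_i|\le A_i/(2\sqrt d)$ for all $i$. Inequality (4.6) follows from $S\hat K(u)\ge1-|u/a|^{2\delta}$. ∎

For Sobolev balls, define $a(s)$ by $R^2=\frac d{2\delta+d}\,sVa(s)^{2\delta+d}$. When $a=a(s)$ and $\kappa=\delta$,
$$R^2a^{-2\delta}+sS=sVa^d=\Psi(s).\tag{4.8}$$
For this kernel, (4.6) shows that $\|\Delta\|^2\ge\Psi(s)$ implies $\mathcal E\ge n^2s$.

**Lemma 2.** *Fix $\vartheta\in(0,1)$. Suppose that $\min_iA_i\to\infty$ and $D\le n^{1-c}$. The objects of Section 2.1, with $\eta$ fixed, and a matrix $0\preceq\Sigma\preceq\mathrm{Id}$ can be chosen so that:*

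- *all $f_z$ with $z\in I$ obey the norm bounds of $\mathcal S$;*
- *$Me^{-c'\mu}\to0$ for every $c'>0$;*
- *for $G\sim\mathcal N(0,\sigma^2\Sigma)$ and every continuous $w\ge0$ of polynomial growth, with average $\bar w>0$ on the unit ball,*
$$(2\pi)^{-d}\int w(u/A)|\hat\Delta_G(u)|^2du=(\vartheta+o_P(1))\,\frac{R'VD}n\,\bar w .\tag{4.9}$$

*Proof.* Let $b$ be a Schwartz probability density with $\hat b$ supported in $(-\pi,\pi)^d$. By Poisson summation, $\sum_{k\in\mathbb Z^d}b(\cdot-k)=1$. Set
$$m_i=\lceil A_i\ln n\rceil,\quad M=\prod_im_i,\quad L^d=R'/R'',\quad\ell_i=L/m_i,\quad\mu=\frac{nR'}{(1+\eta)M}.$$
For $k\in\prod_i\{1,\dots,m_i\}$, let $b_k(x)=ML^{-d}b(x/\ell-k)$. The first two assertions follow.

Choose $\eta$ and $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\|\chi\|^2(1-3\eta)/(1+\eta)=\vartheta$. Let $\Xi$ be a centered stationary Gaussian field on $\mathbb Z^d$ whose covariance operator is the Fourier projection onto $E=\{\omega:|\omega/(\ell A)|\le1\}$. Put $G_k=\sigma\chi(k/m)\Xi_k$. Then $\Sigma\preceq\mathrm{Id}$ and $\operatorname{tr}\Sigma\sim VL^dD\|\chi\|^2$.

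The left side of (4.9) equals $Mn^{-2}L^{-d}\langle G,\mathsf MG\rangle$. Here $\mathsf M$ is the Fourier multiplier on $\ell^2(\mathbb Z^d)$ with symbol $w(\omega/(\ell A))|\hat b(\omega)|^2$ on $[-\pi,\pi]^d$.

The normalized expected periodogram of $G$ is the law of $\Omega+\Omega'$ modulo $2\pi$. In this sum $\Omega$ is uniform on $E$, and $\Omega'$ is independent with density proportional to $|\sum_k\chi(k/m)e^{i\langle k,\omega\rangle}|^2$. Summation by parts bounds this density on $[-\pi,\pi]^d$ by $C_rM(1+|m\omega|)^{-r}$, for every $r$. Thus all moments of $\Omega'/(\ell A)$ tend to zero. Also $\ell A\to0$ and $|\hat b|\le\hat b(0)=1$. It follows that
$$\operatorname{tr}(\mathsf M\Sigma)\sim\bar w\operatorname{tr}\Sigma,\qquad\operatorname{tr}(\mathsf M^2\Sigma)=O(\operatorname{tr}\Sigma).$$
The variable $\langle G,\mathsf MG\rangle/\sigma^2$ has mean $\operatorname{tr}(\mathsf M\Sigma)$ and variance at most $2\operatorname{tr}(\mathsf M^2\Sigma)$. Since $\operatorname{tr}\Sigma\to\infty$, (4.9) follows. ∎

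**Lemma 3.** *In the setting of Lemma 2, fix $q>0$. Let $\theta$ be a random variable in $[-1,1]$ with $|\mathbb E\theta|\le\tau$, $\mathbb E\theta^2\le\tau$ and $\mathbb P(\theta=t)=q$ for some $t>0$. Put $\zeta=\sqrt{t/2}\,G$. Suppose that a test has level $\alpha$ on $\mathcal C_\tau(f_z,f_z)$ for all $z\in I$. Then its power under independence at $(f_\zeta,f_{-\zeta})$, integrated over $\{\zeta\in I\}$, is at most $\alpha/q+o(1)$.*

*Proof.* Let $\Gamma_r$ be the centered Gaussian law on $\mathbb R^M\times\mathbb R^M$ with marginal covariances $\sigma^2\mathrm{Id}$ and cross-covariance $-r\sigma^2\Sigma$. Let $\lambda_j$ be the eigenvalues of $\Sigma$. By Mehler's formula, the Hermite products in an eigenbasis of $\Sigma$ diagonalize the conditional expectation operator of every $\Gamma_r$. The eigenvalue at the multi-index $k$ is $(-r)^{|k|}\prod_j\lambda_j^{k_j}$. So the mixture $\mathbb E\Gamma_\theta$ has maximal correlation at most $\sup_{j\ge1}|\mathbb E\theta^j|\le\tau$.

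By Proposition 1, $\mathbb E\varphi\le\alpha+o(1)$ when this noise is added to a common mean in $I$. With noise $\Gamma_t$ we therefore have $\mathbb E\varphi\le\alpha/q+o(1)$.

Now $(\zeta,\zeta)$ plus independent noise $\Gamma_t$ has the same law as $(\zeta,-\zeta)$ plus independent noise $\Gamma_0$. Indeed, both are centered Gaussian, with equal marginals and cross-covariance $-t\sigma^2\Sigma/2$. A second application of Proposition 1 concludes the proof. ∎

### 4.5. Proof of Theorem 3

It suffices to argue along an arbitrary sequence $\tau=\tau_n$, with constants that do not depend on the sequence. Let $t=\sqrt\tau\vee n^{-1/(4\bar\delta+1)}$, so that $r_n=(t/n)^{\bar\delta/(2\bar\delta+1)}$. Take $A_i=\lceil r_n^{-1/\delta_i}\rceil$. Then
$$nr_n^2/D\asymp t,\qquad t^2D\asymp(nt^{4\bar\delta+1})^{1/(2\bar\delta+1)}\ge1 .$$

*Upper bound.* Take $\kappa=1$. Lemma 1 gives $\mathbb E(\hat T_K-\mathcal E)^2\le C(n^2t^2+\mathcal Ent)$. Reject when $\hat T_K>C_1nt$. By Chebyshev's inequality, the level is $\alpha$ for large $C_1$, and the power is at least $1-\beta$ once $\mathcal E\ge C_2nt$. By (4.5), the last condition holds when $\|\Delta\|\ge Cr_n$.

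*Lower bound when $t>(\ln n)^{-2}$.* For large $n$ we have $t=\sqrt\tau$ and $D\le n^{1-c}$. Apply Lemma 3 with $\theta$ uniform on $\{\pm c_0^2t\}$. The average power is at most $1/2+o(1)$, and the difference of the intensities is $\Delta=c_0\sqrt{2t}\,\Delta_G$. For small $c_0$, (4.9) and (a) show that $\Delta\in\mathcal F$ and $\|\Delta\|\ge cr_n$ with probability tending to $1$. Since $1-\beta\ge3/4$, the bound follows.

*Lower bound when $t\le(\ln n)^{-2}$.* Now $D$ may exceed $n$, so we construct the couplings directly. Let $\psi\in C_c^\infty((0,1)^d)$ be nonzero, bounded by $1$ and odd about the center of the cube. Divide $[0,1]^d$ into $D$ cells with sides $1/A_i$, and let $\psi_k$ be the rescaled copy of $\psi$ on cell $k$. With $\lambda=(R'\wedge R'')/2$ and $s\in\{\pm1\}^D$, put
$$g_s=\lambda\Big(1+c_0r_n\sum_ks_k\psi_k\Big)\mathbf 1_{[0,1]^d}.$$
The difference $\Delta=g_s-g_{-s}$ has norm $2\lambda c_0r_n\|\psi\|$, and $\|\partial_i^j\Delta\|\le C_jc_0r_nA_i^j$ for every integer $j\ge0$. By Hölder's inequality in the Fourier domain and (a), $(g_s,g_{-s})\in\mathcal S$ for small $c_0$.

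Write the two possible laws of a process on one cell as $P_\pm=(1\pm h)\bar P$, where $\bar P=(P_++P_-)/2$. Then $h=\tanh\Lambda$, where $\Lambda$ is the sum of $\operatorname{artanh}(c_0r_n\psi_k)$ over the points. Under $P_\pm$, this sum has mean and variance $O(c_0^2t)$, and its terms are $O(r_n)$. Bernstein's inequality and $D\le Cn^2$ give
$$\bar Ph^2\le Cc_0^2t,\qquad\bar P(|h|>1/3)\le2e^{-c/(t+r_n)}=o(1/D).$$

Let $\tilde h=h\mathbf 1_{|h|\le1/3}$ and $e_\pm=\tilde h/(1\pm h)$. Reflection of the cell shows that $P_\pm e_\pm=\bar P\tilde h=0$. Also $|e_\pm|\le1/2$ and $2P_\pm e_\pm^2\le t_0:=Cc_0^2t$. Therefore, for $\theta=\pm1$,
$$Q_\pm^\theta=(1-2\theta\,e_\pm\otimes e_\pm)\,P_\pm\otimes P_\pm$$
is a coupling of $P_\pm$ with itself. Let $Q_s^\theta=\bigotimes_kQ_{s_k}^\theta$.

With respect to $\bar P\otimes\bar P$, the law $(Q_+^1+Q_-^1)/2$ has density $1+h\otimes h-2\tilde h\otimes\tilde h$. The law $(P_+\otimes P_-+P_-\otimes P_+)/2$ has density $1-h\otimes h$. Their total variation distance is $o(1/D)$. So the average over $s$ of the power at $(g_s,g_{-s})$ under independence is, up to $o(1)$, the average of $Q_s^1\Phi$. It remains to show that $Q_s^1\Phi\le1/2$.

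Suppose first that $t=\sqrt\tau$. With respect to the product law, $(Q_s^1+Q_s^{-1})/2$ has density
$$\sum_{|J|\text{ even}}2^{|J|}e_J\otimes e_J,\qquad e_J=\prod_{k\in J}e_{s_k},$$
where $J$ runs over sets of cells. The $e_J$ are orthogonal, so the maximal correlation is at most $t_0^2\le\tau$ for small $c_0$. Hence $Q_s^1\Phi\le2\alpha\le1/2$.

Otherwise $t^2D\le C$. The $\chi^2$ divergence of $Q_s^1$ from the product law is then at most $(1+t_0^2)^D-1\le1/4$ for small $c_0$. Hence $Q_s^1\Phi\le\alpha+1/4\le1/2$. ∎

### 4.6. Proof of Theorem 4

Note that $p\le1/3$. For $q\le1/2$, write $t=t_q(\tau)$. Put $t'=\sqrt{\tau(1-\tau)q/(1-q)}-\tau$ if $\tau<q$, and $t'=0$ otherwise. Then $t,t'\in[0,1]$.

Let $\theta$ equal $t$ with probability $q$, and $-t'$ otherwise. Direct computation gives
$$\mathbb E\theta=\mathbb E\theta^2=\tau\wedge q.\tag{4.10}$$
The function $t_q(\tau)/\sqrt\tau$ extends continuously and positively to $\tau=0$. So $t\asymp\sqrt\tau$, and $t_q(\tau)/t_p(\tau)\to1$ uniformly in $\tau$ as $q\to p$.

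Below we take all $A_i=a(s)$ with $s\asymp t/n$, so that $D\asymp(n/t)^{1/(2\bar\delta+1)}$. The assumption on $\gamma$ gives $D\le n^{1-c}$ and $\tau D\to\infty$.

*Lower bounds.* For (i), take $q\in(p,1/2]$ and $s=2tR'/n$. By (4.10) and Lemma 3, the average power against $\Delta=\sqrt{2t}\,\Delta_G$ is at most $\alpha/q+o(1)$. Note that $\alpha/q<1-\beta$.

Apply (4.9) to $w=1$, and to $w(v)=|v|^{2\delta}$, for which $\bar w=d/(2\delta+d)$. This gives
$$\|\Delta\|^2=(\vartheta+o_P(1))\Psi(s),\qquad(2\pi)^{-d}\int|u|^{2\delta}|\hat\Delta|^2=(\vartheta+o_P(1))R^2 .\tag{4.11}$$
So $\Delta\in\mathcal F$ with probability tending to $1$, and $\liminf\rho_n^2(\tau,0)/\Psi(s)\ge\vartheta$. Let $\vartheta\uparrow1$ and $q\downarrow p$.

For (ii), take $s=4R'/n$ and an independent $G'\sim\mathcal N(0,\sigma^2(\mathrm{Id}-\Sigma))$. Apply Theorem 1 with $\tau_1=1$, $\xi=G'+G$ and $\xi'=G'-G$. The difference $\Delta=2\Delta_G$ satisfies (4.11), and the lower bound follows in the same way.

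*Upper bounds.* The upper bound in (ii) follows from Theorem 5. For (i), fix $q<p$ and $\epsilon>0$. Take $s=2(1+2\epsilon)tR'/n$ and $\kappa=\delta$. Fix $\phi$ with $1-\beta<\phi<\min(1,\alpha/q)$, and define
$$\Phi=\phi\,\mathbf 1\{\hat T_K>2(1+\epsilon)tnR'\}.$$
By Lemma 1, $U^i=o_P(tn)$. If $\tau<q$, Markov's inequality, Lemma 1 and (4.10) give
$$\mathbb P(W\ge tnR')\le\frac{\mathbb E(W/(nR')+t')^2}{(t+t')^2}\le(1+o(1))\frac{\mathbb E(\theta+t')^2}{(t+t')^2}=q+o(1).$$
If $\tau\ge q$, then $t=1$, and (4.4) gives $W\le(R'+o_P(1))n$. In both cases the probability of first kind error is at most $\phi q+o(1)$, which is below $\alpha$ for large $n$.

Under independence, $W=o_P(tn)$. If $\|\Delta\|^2\ge\Psi(s)$, then $\mathcal E\ge2(1+2\epsilon)tnR'$ by (4.8), and $\mathcal L=o_P(\mathcal E)$. So the power tends uniformly to $\phi>1-\beta$. Let $\epsilon\downarrow0$ and $q\uparrow p$. ∎

### 4.7. Proof of Theorem 5

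*Level.* Let $f=g$ and $\Lambda=n\|f\|_1$. Identity (4.7) needs only the integrability of $f$, and $\mathbb E\|Z^i\|_{K^2}^2=\Lambda$. For each process, the inequalities of Chebyshev and Markov give
$$\mathbb P(\Lambda>2|N^i|+16/\alpha)\le\alpha/4,$$
$$\mathbb P\big(\|Z^i\|_{K_m^2}^2>\Lambda/\alpha_m\big)\le\alpha_m,\qquad\mathbb P\big(U_m^i>\sqrt{2/\alpha_m}\,\|nf\|_{K_m^2}\big)\le\alpha_m .$$
Since $\sum_m\alpha_m\le\alpha/8$, the union of all these events has probability at most $\alpha$ under any coupling. Outside this union, $\|nf\|_{K_m^2}\le B_m^i$, and so $U_m^i\le\sqrt{2/\alpha_m}\,B_m^i$. By (4.4),
$$\hat T_{K_m}\le|N^1|+|N^{-1}|+2(U_m^1+U_m^{-1}).$$
Thus (3.1) fails for every $m$.

*Power.* Take a deterministic index $m$ such that $\kappa$ is fixed and each $A_i$ is of the order of a positive power of $n$. Then $1/\alpha_m$ is at most a power of $\ln n$. Also $\mathbb E\|N^i\|_{K_m^2}^2\le C(n^2/D+n)$. So the right side of (3.1) is at most $(2R'+o_P(1))n$, uniformly over $\mathcal S$ and over couplings.

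Suppose that $\mathcal E\ge nR'$. Under independence, Lemma 1 gives $\hat T_{K_m}=(1+o_P(1))\mathcal E$. Under any coupling, Lemma 1 and (4.4) give
$$\hat T_{K_m}\ge(1+o_P(1))\mathcal E-(2R'+o_P(1))n .$$
For each $\epsilon'>0$, the power therefore tends to $1$ when $\mathcal E\ge n^2s$. Here $s=2(1+\epsilon')R'/n$ under independence, and $s=4(1+\epsilon')R'/n$ in general.

For (i) and (ii), take all $A_i$ equal to a grid value equivalent to $a(s)$. This is possible because $e^{\sqrt{j+1}-\sqrt j}\to1$. Take a rational $\kappa\ge\delta$ close to $\delta$, and take $\epsilon'$ small. Then (4.6) and (4.8) give the claims.

For (iii), take $\kappa=1$ and $A_i\asymp n^{\bar\delta/(\delta_i(2\bar\delta+1))}$, and apply (4.5). ∎
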